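# Product Form in Unslotted CSMA Networks with Collisions and a Round-Trip Guard Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Product-form models of CSMA on general conflict graphs assume either instantaneous sensing or time slots common to all links. We show that neither assumption is needed. Consider saturated links in continuous time, with a common sensing delay $\delta$, no hidden nodes, and probe packets of a fixed length of at least $2\delta$. First, if each link stays silent for one round trip $2\delta$ after transmitting, the network has an explicit product form on every conflict graph, and its throughputs depend on the payload lengths only through their means. No other guard time gives this insensitivity on all graphs. Second, every strictly feasible rate vector is served by a unique choice of mean payload lengths. Finally, we ask whether the network can create its own clock. On a particular three-dimensional lattice it does, when probes last at least $8\delta$ and attempt rates are high. In planar networks of bounded density, range and attempt rates it does not, although the slotted model synchronizes on the square grid at high attempt probabilities.

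## I. Introduction

Much of the theory of CSMA (Carrier Sense Multiple Access) rests on one formula. When sensing is instantaneous, the set of active links has a product-form distribution on the independent sets of the conflict graph [2], [3]. This distribution depends on the transmission and backoff times only through their means [4], [5], and it leads to distributed throughput-optimal scheduling [6].

Sensing takes time, however, and this causes collisions. Jiang and Walrand [1] showed that a product form survives if time is divided into minislots and only fixed-length probe packets collide. Their protocol is meant to be asynchronous, but a footnote assumes that all links share the same slot boundaries. Their proof depends on this assumption, because it uses the fact that colliding links start together and finish together. Without common slots, a collision is a staggered chain of transmissions, whose first members may finish before its last members begin.

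This paper asks whether the product form is a property of CSMA or an artifact of the slots. We proceed in four steps.

1. For a common sensing delay and no hidden nodes, we prove an exact product form in continuous time on every conflict graph (Section II). The only addition to the protocol is a guard time of one round trip after a link's own transmission.
2. We prove that this is the only guard time for which throughputs are insensitive on all graphs (Section II).
3. We deduce that transmission lengths alone reach the whole interior of the capacity region, without slots (Section III).
4. We show that the product form has a continuous rotation symmetry. It can break in three dimensions but not in the plane, where the slotted model therefore behaves differently (Section IV).

The main observation is that the progress of a transmission can be drawn on a circle. With the right guard time, a link that is just starting and a neighbor that is just finishing are close on this circle, exactly as two colliding links are. Carrier sensing becomes a single constraint that is invariant under rotation and reflection.

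Exact results for unslotted CSMA with a delay have concerned a single shared channel, beginning with Kleinrock and Tobagi [7]; see also [8], [9]. Marbach, Eryilmaz and Ozdaglar [10] treat multihop networks with primary interference through an asymptotically accurate approximation. The general-graph analyses with collisions in [1] and [11]–[13] are slotted. To our knowledge, Theorem 1 is the first exact formula on general graphs with a positive sensing delay and no slots. It contains the formula of [7] as a limit, and on forests it coincides with that of [1]. The idea of reversing time after relabeling the state is taken from [1].

Periodic behavior caused by a broken rotation symmetry is known in mean-field queueing networks [14] and in spin systems designed to rotate [15], [16]. Section IV finds it in a local access protocol. The methods used there are adaptations of [17]–[20].

## II. Unslotted CSMA with collisions

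### A. Model

There are $K$ saturated links of unit capacity, with conflict graph $G$. Conflicting links are called *neighbors*, and $N[k]$ denotes link $k$ together with its neighbors. A link hears each neighbor after a delay $\delta>0$, and hears no other link.

**Basic Protocol.** Link $k$ has an independent Poisson clock of rate $\nu_k>0$. It starts an *attempt* whenever its clock rings while it is *free*, that is, not in an attempt and hearing nobody.

An attempt *collides* if a neighbor starts one within time $\delta$ before or after it. Otherwise it is *successful*. A colliding attempt is on the air for the probe length $\ell\ge2\delta$. A successful attempt is on the air for $\ell+b$, where $b\ge0$ is drawn independently from a distribution $F_k$ with bounded support and mean $m_k$. As in [1], the handshake that reveals the outcome is absorbed into $\ell$. Attempts of neighbors overlap on the air exactly when they start within $\delta$ of each other.

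Every attempt ends with a silent *guard time* $g$, which only the transmitting link observes. Except in Theorem 2, we take
$$g=2\delta,\qquad \gamma:=\ell+2\delta,\qquad T_k:=\gamma+m_k .$$
Thus a colliding attempt lasts $\gamma\ge4\delta$, and a successful one lasts $T_k$ on average. An attempt occupying $[s,s+\tau)$ is heard during $(s+\delta,\,s+\tau-\delta)$. The guard time has centered this interval within the attempt.

### B. Notation

Let $x_k=1$ if link $k$ is *active*, meaning in an attempt (guard time included), and let $x_k=0$ if it is *idle*. The active links induce a subgraph of $G$. Let $S(x)$ be its set of isolated vertices, and $\mathcal K(x)$ its set of components with at least two vertices.

Write $\|u\|$ for the distance from $u$ to $0$ on the circle $\mathbb R/\gamma\mathbb Z$. For a connected set $C$ of links and any fixed $o\in C$, define
$$\Omega(C):=\operatorname{Vol}\big\{u\in(\mathbb R/\gamma\mathbb Z)^{C}:\ u_o=0,\ \|u_i-u_j\|\le\delta\text{ for all neighbors }i,j\in C\big\}.$$
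The volume is $(|C|-1)$-dimensional and does not depend on $o$.

### C. Computation of the service rates

Give each attempt a *phase* $u$, which increases at unit speed from $0$ to $\gamma$. For bookkeeping, place the extra time $b$ of a successful attempt in the middle: the phase stops at $\gamma/2$ for a time $b$ and then resumes. An active link is then either *running*, with phase $u$, or *holding*, with total holding time $b$ and remaining time $a$. These data form the network state $w$.

A link is heard exactly when it is holding or its phase lies in $(\delta,\gamma-\delta)$. While its phase lies in $(\delta,\gamma/2]$, its active neighbors are exactly those that collide with it. Indeed, an earlier non-colliding attempt has finished by then, and no new attempt can start. So a link that reaches phase $\gamma/2$ is successful if and only if it has no active neighbor. With this rule, $w(t)$ is a Markov process.

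Call $w$ *valid* if:

(I) no holding link has an active neighbor;

(II) $\|u_i-u_j\|\le\delta$ for all running neighbors $i,j$.

Starting an attempt in a valid state gives a valid state exactly when the starting link is free. All running phases move at the same speed, so the dynamics preserve validity.

**Theorem 1.** *Let $g=2\delta$. On every conflict graph the process has a unique stationary distribution, under which*
$$p(x)=\frac1{E(G)}\ \prod_{i:x_i=1}\nu_i\ \prod_{k\in S(x)}T_k\ \prod_{C\in\mathcal K(x)}\gamma\,\Omega(C),\tag{1}$$
*where $E(G)$ is the normalizing constant, equal to $1$ for the empty graph. The long-run number of successful attempts of link $k$ per unit time is*
$$\theta_k=\nu_k\,\frac{E(G-N[k])}{E(G)}.\tag{2}$$

The proof is in Appendix A. It also shows that (1) remains stationary when the backoff times have arbitrary densities with means $1/\nu_k$ and are frozen while the link is not free.

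*Example 1 (forests).* If $C$ is a tree, then $\Omega(C)=(2\delta)^{|C|-1}$. Hence on a forest, (1) has the form of Theorem 1 of [1], with lengths measured in slots of duration $2\delta$ and with transmission probabilities given by $p_k/(1-p_k)=2\delta\nu_k$.

*Example 2 (one channel).* If $C$ is a clique, its phases lie in an arc of length $\delta$. Choosing the first of them gives $\Omega(C)=|C|\delta^{|C|-1}$. For $K$ identical links that all conflict,
$$\sum_k\theta_k=\frac{K\nu}{1+K\nu\,[\,m+\gamma(1+\nu\delta)^{K-1}]}.$$
Take $\ell=1$ and $m=0$, and let $K\to\infty$ with $K\nu\to\Lambda$. The limit is
$$\frac{\Lambda e^{-\delta\Lambda}}{\Lambda(1+2\delta)+e^{-\delta\Lambda}},$$
which is the Kleinrock–Tobagi throughput of unslotted nonpersistent CSMA [7].

### D. The role of the guard time

The success rates are called *insensitive* if they depend on the distributions $F_k$ only through their means.

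**Theorem 2.** *Fix $\delta>0$, $\ell\ge2\delta$ and $g\ge0$. The success rates are insensitive for all conflict graphs and all attempt rates if and only if $g=2\delta$. For every other $g>0$ there is a counterexample on a line of three links. For $g=0$ there is one with four links.*

The proof is in Appendix B.

## III. Throughput-optimal transmission lengths

Following [1], write $T_k=\tau'+T_0e^{r_k}$. Here $\tau'\ge\gamma$ is the overhead of a successful attempt, $T_0>0$ is a constant, and $T_0e^{r_k}$ is the mean payload length. The service rate of link $k$ is $s_k(\mathbf r)=\theta_kT_0e^{r_k}$. Let $\mathcal X\subseteq\{0,1\}^K$ be the family of independent sets, and let $\mathcal C$ be the interior of its convex hull.

**Corollary 1.** *Let $g=2\delta$ and fix any attempt rates. For every $\lambda\in\mathcal C$ there is a unique $\mathbf r^*$ with $s(\mathbf r^*)=\lambda$. It maximizes the strictly concave function $\lambda\cdot\mathbf r-\log E(G;\mathbf r)$, whose gradient is $\lambda-s(\mathbf r)$.*

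*Proof.* By (1), $\partial E(G)/\partial T_k=\nu_kE(G-N[k])$. With (2), this gives $s=\nabla_{\mathbf r}\log E$. Expanding the products in (1) gives
$$E=\sum_{\sigma\in\mathcal X}c_\sigma e^{\sigma\cdot\mathbf r},\qquad c_\sigma>0 .$$
Since $\mathcal X$ contains $0$ and the unit vectors, $\log E$ is strictly convex. If the ball of radius $\epsilon$ about $\lambda$ lies in $\mathcal C$, then $\max_\sigma\sigma\cdot\mathbf r\ge\lambda\cdot\mathbf r+\epsilon|\mathbf r|$. The objective therefore tends to $-\infty$ as $|\mathbf r|\to\infty$, and it has exactly one critical point. ∎

Each coordinate of the gradient is a link's own arrival rate minus its own service rate. This is the structure on which the transmission-length control of [1] is built.

## IV. Synchronization in large networks

Constraint (II) is unchanged when all phases are rotated together. A large network might nevertheless select a common phase, and so acquire a clock that the protocol does not provide.

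Let $\omega=2\pi/\gamma$. Put $\phi_i=e^{\mathrm i\omega u_i}$ if link $i$ is running, and $\phi_i=0$ otherwise. For a set $A$ of links, define
$$M_A=\frac1{|A|}\sum_{i\in A}\phi_i .$$
All expectations below are stationary. We first show that a common phase, if there is one, turns with period exactly $\gamma$, whatever the backoff and payload times are.

**Proposition 1.** *If the graph distance between $i$ and $j$ is at least $t/\delta+2$, then*
$$\mathbb E\big[\phi_i(t)\overline{\phi_j(0)}\big]=e^{\mathrm i\omega t}\,\mathbb E\big[\phi_i\overline{\phi_j}\big].$$
*Consequently, if every ball of radius $t/\delta+2$ contains at most $n_t$ links,*
$$\mathbb E\big|M_A(t)-e^{\mathrm i\omega t}M_A(0)\big|^2\le 4n_t/|A|.\tag{3}$$

The proof is in Appendix C.

For even $L\ge4$, let $G_L$ have a *corner link* at each vertex of the torus $(\mathbb Z/L\mathbb Z)^3$ and two *middle links* on each edge. A middle link conflicts only with the two corner links at the ends of its edge. Let $M$ be the average of $\phi_i$ over the corner links.

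**Theorem 3.** *Let $\ell\ge8\delta$. Give all links of $G_L$ the same attempt rate $\nu$ and the same fixed mean $m$. For all sufficiently large $\nu$,*
$$\liminf_{L\to\infty}\mathbb E|M|^2\ge0.4 .$$
*Moreover, $\mathbb E|M(t)-e^{\mathrm i\omega t}M(0)|^2\to0$ as $L\to\infty$ whenever $t=o(L)$.*

The proof is in Appendix D. The theorem concerns very high attempt rates and is not a recommendation for choosing them. In the plane, no fixed attempt rate has this effect.

**Theorem 4.** *Suppose that the links are points in the plane, that every unit square contains at most $n_0$ of them, and that neighbors are at distance at most $1$. Suppose also that $\nu_i\le\bar\nu$ for all $i$. Then every nonempty set $A$ of links satisfies*
$$\mathbb E|M_A|^2\le \frac{C}{\sqrt{\log(1+|A|)}},$$
*where $C$ depends only on $n_0,\bar\nu,\gamma,\delta$.*

The proof is in Appendix E.

Slots change this conclusion. In the model of [1], let collisions last $\gamma_s\ge2$ slots. Let all links have transmission probability $p$ and mean transmission length $T_s\ge\gamma_s$. Put $\phi_i=e^{-2\pi\mathrm i a_i/\gamma_s}$ for a colliding link with $a_i$ slots remaining, and $\phi_i=0$ otherwise.

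**Proposition 2.** *For the slotted model on the $L\times L$ square grid, $L\ge2$, let $A$ be the set of all links. If $p$ is close enough to $1$, depending only on $T_s$, then $\mathbb E|M_A|^2\ge1/2$.*

*Proof.* By Lemma 1 of [1], given $x$, the remaining times of the collision components are independent and uniform. So $\mathbb E[\phi_i\overline{\phi_j}]$ is the probability that $i$ and $j$ belong to the same collision.

By Theorem 1 of [1], the weight of $x$ is $(p/(1-p))^{\sum_i x_i}$ times a factor in $[1,T_s]$ for each component. Activating a link merges at most four components. Its conditional odds of being active are therefore at least $T_s^{-4}p/(1-p)$.

Hence $x$ dominates independent site percolation with a density that tends to $1$ as $p\to1$. By the usual Peierls estimate, the probability that two given sites are connected then tends to $1$, uniformly in the sites and in $L$. ∎

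When $T_s=\gamma_s$, the slotted distribution is that of the $\gamma_s$-species lattice Widom–Rowlinson model, and Proposition 2 is its classical demixing transition (see [20] for two species).

## V. Conclusion

With a guard time of one round trip, CSMA with collisions has an exact insensitive product form without slots, and transmission lengths alone reach every strictly feasible rate vector. No other guard time is insensitive on all graphs. Slots do affect large planar networks, where they permit a synchronization that the unslotted protocol excludes.

We have not treated hidden nodes, unequal sensing delays, or the convergence of an adaptive rule that learns $\mathbf r^*$. We also do not know whether Theorem 3 holds on the ordinary cubic lattice.

## Appendix

### A. Proof of Theorem 1

**Lemma 1.** *The unique stationary distribution is the following measure on valid states:*
$$\pi(dw)=\frac1E\prod_{i\text{ running}}\nu_i\,du_i\prod_{k\text{ holding}}\nu_k\,F_k(db_k)\,da_k,\qquad 0<a_k<b_k.\tag{4}$$

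*Proof.* Let $J$ replace each phase $u$ by $\gamma-u$ and each pair $(b,a)$ by $(b,b-a)$. This map preserves $\pi$. Start the process from $\pi$ and fix $t>0$. We show that $w(s)$ and $Jw(t-s)$, $0\le s\le t$, have the same law.

*1) Histories.* Describe a history by one record for each attempt that meets $[0,t]$.

- If the attempt is successful and its holding interval $[c,c+b]$ meets $[0,t]$, use the *marked* record $(c,b)$. Here $b=0$ is allowed.
- Otherwise its phase within $[0,t]$ has the form $u(s)=\gamma/2+s-c$. Use the *plain* record $c$, and put $b=0$.

In both cases the record occupies the interval $(c-\gamma/2,\ c+b+\gamma/2)$. Up to null sets, a finite collection of records is a possible history exactly when the following hold.

(a) The intervals of each link are disjoint and meet $[0,t]$. For a marked record, $[c,c+b]$ also meets $[0,t]$.

(b) The resulting state is valid throughout $[0,t]$.

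(c) A plain record with $c\in[0,t]$ has an active neighbor at time $c$. A marked record has none during $[c,c+b]\cap[0,t]$.

Condition (b) says that the initial state is valid and that only free links start. Condition (c) is the rule at phase $\gamma/2$.

*2) Probability of a history.* Let $f_i$ be the total time in $[0,t]$ during which link $i$ is free. The law of the history is the measure
$$\frac1E\,\exp\Big(-\sum_i\nu_if_i\Big)\prod_{\text{records}}\nu_i\,dc\prod_{\text{marked records}}F_i(db)\tag{5}$$
restricted to (a)–(c), where $i$ in the products is the link that owns the record.

To see this, follow the events in order. By (4), an initially running link contributes $\nu_i\,du=\nu_i\,dc$, and an initially holding link contributes $\nu_iF_i(db)\,da=\nu_iF_i(db)\,dc$. Each later start contributes $\nu_i\,dc$. Each later success at phase $\gamma/2$ contributes $F_i(db)$. The absence of other clock rings during free time contributes the exponential.

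*3) Reflection.* Replace every $c$ by $t-c-b$. This turns $w(s)$ into $Jw(t-s)$. It preserves (a)–(c) and the measures $dc$ and $dc\,F_i(db)$. The set of phases $(\delta,\gamma-\delta)$ at which a link is heard is invariant under $J$, so each $f_i$ is also preserved. Thus (5) is invariant.

In particular, $Jw(t)$ has law $\pi$, and hence so does $w(t)$.

*4) Uniqueness.* Attempts have bounded length. So there is a time $t_0$ such that, from any state, all links are idle at $t_0$ if no clock has rung. This event has probability $e^{-t_0\sum_i\nu_i}$. Doeblin's condition holds, which gives uniqueness and the convergence of time averages. ∎

Now integrate (4) over the states with a given $x$. An isolated active link contributes $\nu_k\gamma$ when running and $\nu_km_k$ when holding, which sum to $\nu_kT_k$. In a larger component $C$ all links are running, and the phases contribute $\gamma\Omega(C)$. This proves (1).

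Link $k$ has a phase in $(\delta,\gamma/2)$ and no active neighbor for a time $\gamma/2-\delta$ in each successful attempt, and never otherwise. By (4), this event has probability
$$(\gamma/2-\delta)\,\nu_k\,E(G-N[k])/E(G).$$
This proves (2). ∎

*General backoff times.* Suppose link $i$ has backoff density $\beta_i$ and tail $\bar B_i$. If it is initially idle, give it a residual backoff with density $\nu_i\bar B_i$. In (5), the powers of $\nu_i$ and the factor $e^{-\nu_if_i}$ are replaced by $\nu_i$ times one factor for each idle period of link $i$. If the period contains free time $y$ within $[0,t]$, its factor is $\beta_i(y)$, $\bar B_i(y)$ or $\int_y^\infty\bar B_i$, according as it is cut by zero, one or both endpoints of $[0,t]$. This product is also invariant under reflection, so $w(t)$ again has law $\pi$.

### B. Proof of Theorem 2

Sufficiency follows from Theorem 1. For necessity, suppose that the success rates are insensitive.

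For any $g$, the network regenerates whenever all links are idle and no signal is in flight, and it satisfies Doeblin's condition as above. Coupling the clocks shows that its stationary law is continuous in total variation as an attempt rate tends to zero. Since the clocks are Poisson, an attempt of link $i$ sees the stationary law conditioned on $i$ being free.

*1) A necessary identity.* Let links $1$ and $3$ be non-neighbors with a common neighbor $2$. Let $F^\epsilon$ put mass $\epsilon$ at $1/\epsilon$ and the rest at $0$, so that its mean is $1$. Give link $k$ this distribution and keep the others fixed. We claim that, as $\epsilon\to0$,
$$\theta_i\longrightarrow\frac{\theta_i^0+\theta_k^0\,\theta_i(G-N[k])}{1+\theta_k^0}.\tag{6}$$
Here $\theta^0$ denotes the rates when link $k$ always has $b=0$. The term $\theta_i(G-N[k])$ is the rate in the indicated subnetwork, taken to be $0$ if $i\in N[k]$.

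Consider one regeneration cycle. The time that it spends outside long transmissions of $k$ has an exponential tail, uniformly in $\epsilon$. With probability $1-O(\epsilon)$ the cycle coincides with a cycle of the network in which $k$ always has $b=0$. Let $D$ be the mean length of the latter cycle.

Outside long transmissions, the mean length therefore tends to $D$, and the mean number of successes of $i$ tends to $D\theta_i^0$. By Wald's identity, the mean number of long transmissions is $\epsilon(D\theta_k^0+o(1))$. Each lasts $1/\epsilon+O(1)$, and during it $G-N[k]$ evolves on its own. In that time link $i$ has $\theta_i(G-N[k])/\epsilon+O(1)$ successes on average. The renewal-reward theorem gives (6).

Now give links $1$ and $3$ the distributions $F^{\epsilon_1}$ and $F^{\epsilon_3}$, and let all other links have $b=0$. Let $\epsilon_1\to0$ and then $\epsilon_3\to0$. Applying (6) twice shows that the rate of link $2$ tends to
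$$\frac{\theta_2}{1+\theta_1+\theta_3+\theta_3\,\theta_1(G-N[3])},$$
where from now on all rates refer to networks with $b\equiv0$. By insensitivity, the opposite order of limits gives the same value. Since $\theta_2>0$,
$$\theta_3\,\theta_1(G-N[3])=\theta_1\,\theta_3(G-N[1]).\tag{7}$$

*2) The case $g>0$, $g\ne2\delta$.* Let $G$ be the line $1$–$2$–$3$. An isolated link $i$ has rate $\alpha_i=(1/\nu_i+\ell+g)^{-1}$, so (7) says that $\theta_1/\alpha_1=\theta_3/\alpha_3$.

For $i\in\{1,3\}$, charge each attempt of link $2$ a *cost*. The cost is the time that link $i$ spends idle while hearing this attempt, plus $1/\alpha_i$ if the attempt collides with link $i$. Each attempt of link $i$, together with the free time before it, takes $1/\alpha_i$ on average. Accounting for all of link $i$'s time gives
$$1-\theta_i/\alpha_i=(\text{rate of attempts of link }2)\times(\text{mean cost to }i).$$
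So the mean costs to links $1$ and $3$ are equal.

Let $\nu_2\to0$, and consider an attempt of link $2$ that starts at time $\delta$. In the limit, link $i$ behaves until time $2\delta$ as a stationary isolated link conditioned to be off the air at time $0$. It hears link $2$ during $(2\delta,2\delta+\ell)$.

Let $Y$ be its remaining guard time at $0$. Then $Y=0$ with probability $1/(1+\nu_ig)$, and otherwise $Y$ is uniform on $(0,g)$. Its next start, if undisturbed, is at $S=Y+\mathrm{Exp}(\nu_i)$. The cost equals
$$\begin{cases}1/\nu_i+\ell+\max(g,\,2\delta-S),&S\le2\delta,\\[2pt] \big(\ell-(Y-2\delta)^+\big)^+,&S>2\delta.\end{cases}$$
Call its mean $\Phi(\nu_i)$. Since $\nu_1$ and $\nu_3$ are arbitrary, $\Phi$ must be constant.

As $\nu\to0$, we have $P(Y=0)\to1$ and $P(S\le2\delta)\sim2\delta\nu$. Hence $\Phi(\nu)\to\ell+2\delta$.

As $\nu\to\infty$, we have $S-Y\to0$, and $Y$ becomes uniform on $(0,g)$. If $g<2\delta$, the limiting cost is almost surely less than $\ell+2\delta$. If $g>2\delta$, it equals $\ell+g$ with probability $2\delta/g$ and is otherwise less than $\ell$. In both cases $\Phi(\infty)<\ell+2\delta$, a contradiction.

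*3) The case $g=0$.* Add a link $4$ that conflicts with links $1$ and $2$. Let $Q_i$ be the event that link $i$ is off the air throughout the window $[\ell+\delta,\ell+3\delta]$. A rare attempt at the center of this window starts and succeeds exactly when $Q_i$ holds for all its neighbors $i$.

Divide (7) by $\nu_1\nu_3$ and let $\nu_1,\nu_3\to0$. We obtain
$$P(Q_2)\,P_4(Q_4)=P(Q_2\cap Q_4),$$
where $P$ refers to the stationary network $\{2,4\}$ and $P_4$ to link $4$ alone. Therefore
$$P(Q_2\setminus Q_4)\le\nu_4(\ell+2\delta)\,P(Q_2).\tag{8}$$
As $\nu_4\to0$, we have $P(Q_2)\to qe^{-2\nu_2\delta}$, where $q=1/(1+\nu_2\ell)$.

Consider the following four independent events.

- Link $2$ is off the air at time $0$, and link $4$ is off the air during $[-\delta,0]$.
- The first ring of clock $2$ after time $0$ lies in $(\delta/2,\delta)$.
- The first ring of clock $4$ after time $0$ lies in $(\delta,3\delta/2)$.
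- Clock $2$ does not ring in $(\ell+2\delta,\ell+3\delta)$.

If all four occur, both links start at these first rings, and link $4$ is on the air at time $\ell+\delta$. Link $2$ finishes before that time and then hears link $4$ until after $\ell+2\delta$. So $Q_2\setminus Q_4$ occurs. Dividing (8) by $q\nu_4$ and letting $\nu_4\to0$ gives
$$\frac\delta2\,e^{-3\nu_2\delta/2}\big(1-e^{-\nu_2\delta/2}\big)\le(\ell+2\delta)\,e^{-2\nu_2\delta}.$$
This is false for large $\nu_2$. ∎

### C. Proof of Proposition 1

Turn link $j$ into a *beacon*. A beacon never holds, and it restarts as soon as its phase reaches $\gamma$. It is heard in the usual way.

The proof of Lemma 1 applies to this network. The beacon is described by its initial phase, with Lebesgue measure. It is exempt from (c) and contributes no exponential factor. Reflection sends its initial phase $u$ to $-u-t$ modulo $\gamma$, which preserves Lebesgue measure. So $\pi(\,\cdot\mid j\text{ running})$ is stationary for the beacon network.

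Denote the variables of this network by $\phi^*$. Since $\phi_j^*(t)=e^{\mathrm i\omega t}\phi_j^*(0)$, stationarity gives
$$\mathbb E\big[\phi_i^*(t)\overline{\phi_j^*(0)}\big]=e^{\mathrm i\omega t}\,\mathbb E\big[\phi_i\overline{\phi_j}\mid j\text{ running}\big].\tag{9}$$

Couple the original and beacon networks through the same initial state, clocks and holding times. Whether an ordinary link is heard at a given time is determined by its state $\delta$ earlier. Whether a link finds an active neighbor at phase $\gamma/2$ is also determined $\delta$ earlier, because $\gamma/2-\delta\ge\delta$. For times less than $\delta$, both are determined by the initial state.

By induction on $n$, links at distance at least $n+1$ from $j$ have the same trajectories in the two networks up to time $n\delta$. Thus $\phi_i^*(t)=\phi_i(t)$. Multiplying (9) by $\pi(j\text{ running})$ proves the identity.

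Finally, the left side of (3) equals
$$\frac{2}{|A|^2}\sum_{i,j\in A}\operatorname{Re}\Big(\mathbb E[\phi_i\overline{\phi_j}]-e^{-\mathrm i\omega t}\,\mathbb E[\phi_i(t)\overline{\phi_j(0)}]\Big).$$
At most $n_t|A|$ terms are nonzero, and each has absolute value at most $2$. ∎

### D. Proof of Theorem 3

The last assertion follows from (3). For the first, we use the infrared method of Fröhlich, Simon and Spencer [17]. The work lies in establishing the required positivity in the presence of hard constraints and idle links.

Choose the time unit so that $2\delta=1$. Then $\gamma\ge5$, $\omega<\pi/2$ and $\omega^2<1.6$. Put $T=\gamma+m$ and $N=L^3$, and regard $\phi$ as a vector in $\mathbb R^2$.

*1) The law of the corner links.* Integrate out the middle links and the holding times in (4). A corner has state $\circ$ (idle, weight $1$), $\bullet$ (holding, weight $\nu m$), or $u$ (running, weight $\nu\,du$). Call this single-site measure $\mu$. Each torus edge contributes a factor $W=V^2$, where
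$$V(\bullet,\cdot)=1,\qquad V(\circ,\circ)=1+\nu T,\qquad V(\circ,u)=1+\nu,\qquad V(u,v)=1+\nu(1-\|u-v\|)^+ .$$

*2) Positivity.* We claim that for large $\nu$ the kernel
$$W'(\sigma,\sigma'):=W(\sigma,\sigma')\,e^{-\phi(\sigma)\cdot\phi(\sigma')}$$
is positive semidefinite.

Put $\psi(t)=1-\cos\omega t$ and $H(t)=\big((1-|t|)^+\big)^2e^{\psi(t)}$. With $t=\|u-v\|$,
$$e\,W'(u,v)=\nu^2H(t)+2\nu(1-t)^+e^{\psi(t)}+e^{\psi(t)}.\tag{10}$$
On $(0,1)$ we have $0\le\psi'\le\omega^2t$ and $\psi''\ge0$. Therefore
$$H''=e^\psi\big[2-4(1-t)\psi'+(1-t)^2(\psi''+\psi'^2)\big]\ge2-\omega^2>0.4 .$$
Since $H(1)=H'(1)=0$, integrating by parts twice gives
$$\hat H(k):=\int_{-1}^1H(t)\cos kt\,dt=\frac2{k^2}\int_0^1H''(t)(1-\cos kt)\,dt\ge\frac{c}{1+k^2}$$
for a constant $c>0$. Also $\hat H(0)\ge2/3$.

The other two terms in (10) are continuous and piecewise smooth on the circle, so their $n$th Fourier coefficients are $O(\nu/(1+n^2))$. For large $\nu$ it follows that
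$$W'(u,v)=\sum_n c_ne^{\mathrm in\omega(u-v)}$$
with all $c_n$ positive and summable. Moreover, $c_0/\nu^2\to\hat H(0)/(e\gamma)$ as $\nu\to\infty$.

The terms with $n\ne0$, extended by zero to $\circ$ and $\bullet$, form a positive semidefinite kernel. What remains of $W'$ is a $3\times3$ matrix indexed by holding, idle and running. Subtract the all-ones matrix from it. The holding row and column vanish, and the remaining block, divided by $\nu^2$, converges to
$$\begin{pmatrix}T^2&1\\1&\hat H(0)/(e\gamma)\end{pmatrix}.$$
The determinant is at least $2\gamma/(3e)-1>0$. This proves the claim.

*3) The infrared bound.* For a function $h$ from the corners to $\mathbb R^2$, define
$$Z(h)=\int\prod_xe^{3|\phi_x|^2}\mu(d\sigma_x)\prod_{xy}W'(\sigma_x,\sigma_y)\,e^{-|\phi_x+h_x-\phi_y-h_y|^2/2}.$$
At $h=0$ the integrand is the stationary weight. Each edge factor is a positive semidefinite kernel in the variable $(\sigma,\phi+h)$.

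Cut the torus into two halves by planes that bisect edges. The Cauchy–Schwarz inequality gives $Z(h)^2\le Z(h^+)Z(h^-)$, where $h^\pm$ are the reflection-symmetric extensions of $h$ from the two halves.

The function $Z$ depends only on the gradient of $h$ and vanishes as that gradient tends to infinity, so it attains its maximum. Choose a maximizer with the fewest edges on which $h_x\ne h_y$. If such an edge existed, cutting through it would give two maximizers, one of which has fewer such edges. Hence $Z(h)\le Z(0)$ for all $h$.

Expanding this inequality to second order in $h$ gives
$$\mathbb E\Big(\sum_{xy}(\phi_x-\phi_y)\cdot(h_x-h_y)\Big)^2\le\sum_{xy}|h_x-h_y|^2 .$$
Apply this to the nonconstant eigenfunctions of the torus Laplacian, in each of the two coordinates. The eigenvalues are $2\sum_j(1-\cos k_j)$. Parseval's identity then gives
$$\mathbb E|M|^2\ge P(\text{a given corner is running})-\frac1N\sum_{k\ne0}\frac1{\sum_{j=1}^3(1-\cos k_j)}.\tag{11}$$
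As $L\to\infty$, the subtracted term converges to Watson's integral $0.5054\ldots$

*4) Most corners are running.* Let $B=1+\nu T$, and let $I$ be the number of corners that are not running. Restricting all corners to run with phases in $[0,1/2]$ gives $Z(0)\ge(\nu/2)^{7N}$.

Each edge factor $W$ is at most $B$ raised to the number of its non-holding endpoints. After multiplying the weight by $B^I$, the states of one corner therefore contribute at most $\nu\gamma B^6+B^7+\nu mB\le3B^7$. Thus
$$\mathbb E[B^I]\le\big(3(2B/\nu)^7\big)^N .$$
By Jensen's inequality,
$$\frac{\mathbb E I}{N}\le\frac{\log\big(3(2B/\nu)^7\big)}{\log B}.$$
The right side does not depend on $L$ and tends to $0$ as $\nu\to\infty$. Together with (11), this proves the theorem. ∎

### E. Proof of Theorem 4

This is a Mermin–Wagner argument. The splitting of the interaction into a smooth part and a rare remainder follows [18], [19].

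Let $\Delta\ge1$ be a bound on the degrees that depends only on $n_0$. Constants $C$ depend only on $n_0,\bar\nu,\gamma,\delta$. Fix links $j,k$ at Euclidean distance $R\ge2$, and put
$$v_i=\Big(1-\frac{\log(1+|i-j|)}{\log(1+R)}\Big)^+ .$$
Then $v_j=1$ and $v_k=0$. Summing over annuli gives
$$\mathcal E:=\sum_{\text{edges }ii'}(v_i-v_{i'})^2\le C/\log R .$$

*1) Splitting the constraint.* Choose $\epsilon\in(0,\delta)$ with $2\epsilon\bar\nu\le1/(2\Delta)$. Take a smooth even function $\chi$ on the circle, with $0\le\chi\le1$, that equals $1$ for $\|t\|\le\delta-\epsilon$ and $0$ for $\|t\|\ge\delta$. Write
$$\mathbf 1\{\|t\|\le\delta\}=\chi(t)^2+\eta(t),\qquad \eta\ge0,\qquad \textstyle\int\eta\le2\epsilon .$$
Expanding (4) labels each edge between running links as *good*, with factor $\chi^2$, or *bad*, with factor $\eta$. Put $\kappa=|(\log\chi)''|$ where $\chi>0$. The function $\kappa\chi^2=|\chi\chi''-\chi'^2|$ is bounded.

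*2) Rotating the phases.* Condition on the running set, the holding set and the labels, and call this information $\mathcal F$. The phases have a density proportional to $\Theta\Psi^2$, where $\Theta=\prod_{\rm bad}\eta$ and $\Psi=\prod_{\rm good}\chi$.

For a running link $i$, let $\tau_i$ be the maximum of $v$ over its cluster of bad edges. Set $\tau_i=0$ for other links, and let $\partial=\sum_i\tau_i\,\partial/\partial u_i$. The function $\Theta$ is invariant in this direction. Hence $\int\Theta\,\partial f=0$ for every smooth function $f$ of the phases.

Suppose that $j$ and $k$ are running, so that $\tau_j=1$. Taking $f=\phi_j\overline{\phi_k}\,\Psi^2$ gives
$$\omega(1-\tau_k)\,\big|\mathbb E[\phi_j\overline{\phi_k}\mid\mathcal F]\big|\le2\,\mathbb E\big[\,|\partial\log\Psi|\mid\mathcal F\big].$$
Next take $f=\Psi\,\partial\Psi$. Since $\partial\Psi=0$ wherever $\Psi=0$, this gives
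$$2\,\mathbb E\big[(\partial\log\Psi)^2\mid\mathcal F\big]=-\mathbb E\big[\partial^2\log\Psi\mid\mathcal F\big]\le\mathbb E[U\mid\mathcal F],$$
where
$$U:=\sum_{\text{good }ii'}(\tau_i-\tau_{i'})^2\,\kappa(u_i-u_{i'}).$$
Consequently,
$$\big|\mathbb E[\phi_j\overline{\phi_k}]\big|\le(\mathbb E\tau_k^2)^{1/2}+C\,(\mathbb EU)^{1/2}.\tag{12}$$

*3) Bad clusters are small.* Let $P=(i_0,\dots,i_n)$ be a self-avoiding path. Sum over the labels of all other edges, and drop all other constraints that involve links of $P$. The remaining links contribute $E(G-P)\le E(G)$. Integrating the phases along $P$ shows that both
$$\Pr(\text{all edges of }P\text{ are bad})\quad\text{and}\quad\mathbb E\big[\kappa(u_{i_0}-u_{i_1});\ \text{the first edge is good and the rest are bad}\big]$$
are at most $C(2\Delta)^{-n}$.

If $\tau_k>0$, then $\tau_k=v_{i_n}-v_{i_0}$ for a path of the first kind starting at $k$. If $ii'$ is good and $\tau_{i'}>\tau_i$, then $\tau_{i'}-\tau_i\le v_{i_n}-v_{i_0}$ for a path of the second kind starting with $i,i'$.

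Each edge lies in at most $2n\Delta^{n-1}$ directed paths of length $n$. By the Cauchy–Schwarz inequality, the sum of $(v_{i_n}-v_{i_0})^2$ over all these paths is at most $2n^2\Delta^{n-1}\mathcal E$. Hence
$$\mathbb E\tau_k^2+\mathbb EU\le C\,\mathcal E\sum_{n\ge1}n^22^{-n}\le C/\log R .$$
By (12), $|\mathbb E[\phi_j\overline{\phi_k}]|\le C/\sqrt{\log R}$.

At most $C|A|^{1/2}$ links lie within distance $2|A|^{1/4}$ of any given link. Averaging over $j,k\in A$ completes the proof. ∎
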